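# Linearized Stochastic ADMM with a Nonconvex Regularizer: A Sharp Conditioning Threshold and the Optimal Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the conditioning of the constraint limits the alternating direction method of multipliers (ADMM) for a smooth finite sum plus a nonconvex regularizer. The constraint matrix $A$ has full row rank, and $\kappa$ is the condition number of $AA^T$. First, for the linearized ADMM with dual stepsize $\tau\in(0,2)$, some constant choice of the other parameters guarantees stationarity for all regularizers and initial points if and only if $\tau\kappa<2$. In particular, when $\kappa\ge2$, one explicit problem makes the linearized SVRG-, SAG- and SAGA-ADMM of Huang, Chen and Lu cycle for every constant parameter choice, from a suitable initial point. Second, for $L$-smooth components and a feasible start with gap $\Delta$, a version with $\tau=1/(4\kappa)$ finds an $\epsilon$-stationary point using $O(\kappa L\Delta/\epsilon)$ proximal steps and $O(n+\sqrt nL\Delta/\epsilon)$ component gradients. Third, in high dimension and for $\epsilon$ below a constant times $L\Delta/\kappa$, every randomized algorithm that accesses the regularizer through its proximal map needs $\Omega(\kappa L\Delta/\epsilon)$ proximal steps.

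## 1 Introduction

Variance reduction makes stochastic gradient methods converge with a constant stepsize. Huang, Chen and Lu (2016) brought it to the nonconvex ADMM. They proposed SVRG-ADMM, SAG-ADMM and SAGA-ADMM and stated an $O(1/\epsilon)$ iteration bound, for a possibly nonconvex regularizer and a matrix $A$ of full row rank. To avoid solving a linear system, they suggested linearizing the penalty term, which is the inexact Uzawa method. For convex regularizers, Huang, Chen and Huang (2019) later gave the gradient complexity $O(n+\sqrt n/\epsilon)$, with constants that depend on $A$. This order in $n$ and $\epsilon$ is optimal (Peng et al., 2026).

The role of the condition number $\kappa$ of $AA^T$ is less well understood. The parameter conditions of Huang, Chen and Lu allow linearization only when $\kappa<1.23$ (see Section 3.3). Other analyses of linearized nonconvex schemes assume $\kappa<2$ (Bolte et al., 2018), or shrink the dual stepsize to a small multiple of $1/\kappa$ (Boţ et al., 2019). Yuan (2025) uses both kinds of condition. These conditions are only sufficient. The nonconvergence example of Li and Pong (2015) uses a matrix that is not surjective, and the tight results of Themelis and Patrinos (2020) concern exact subproblems.

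For a convex regularizer, Liu et al. (2025) obtained nearly matching upper and lower complexity bounds that grow like $\sqrt\kappa$. It is natural to ask whether acceleration can achieve this for a nonconvex regularizer.

We determine both the convergence threshold and the optimal dependence on $\kappa$ for the problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t. } Ax+By=c,\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$

where each $f_i$ is smooth, $g$ may be nonsmooth and nonconvex, both $f$ and $g$ are bounded below, and $A$ has full row rank. Our contributions are the following.

1) With constant parameters and dual stepsize $\tau\in(0,2)$, the exact threshold of the linearized ADMM is $\tau\kappa<2$. Beyond it, a single piecewise linear problem has a cycle for every penalty and every primal stepsize.

2) From a feasible start with gap $\Delta$, a linearized method needs $O(\kappa L\Delta/\epsilon)$ iterations and $O(n+\sqrt nL\Delta/\epsilon)$ component gradients. The second count does not depend on $\kappa$.

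3) For small $\epsilon$ and large dimension, every randomized algorithm needs $\Omega(\kappa L\Delta/\epsilon)$ calls to the proximal oracle of $g$, even when $f$ is a known convex quadratic. Thus momentum cannot recover $\sqrt\kappa$. For large $n$, the method in 2) is then optimal in both counts at once.

### 1.1 Organization

Section 2 describes the algorithm and its gradient estimators. Section 3 establishes the threshold and the upper bound, and Section 4 the lower bound. Section 5 concludes. The proofs are in the Appendices.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_W^2=x^TWx$, and $\partial g$ for the limiting subdifferential. The matrix $A$ has $d$ rows. We rescale the constraint and $y$ so that $\|A\|=1$ and $\|B\|\le1$. The extreme eigenvalues of $AA^T$ are then $1/\kappa$ and $1$. For a random sequence $a=(a_t)_{t\ge0}$, let

$$\|a\|_{[T]}=\Big(\sum_{t<T}\mathbb E\|a_t\|^2\Big)^{1/2}.$$

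## 2 Linearized Stochastic ADMM Methods

Let
$$\mathcal L_\rho(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2 .$$

> **Algorithm 1** Linearized stochastic ADMM
>
> **Input:** $T$; $\rho,\eta>0$; $\tau\in(0,2)$; $x_0,y_0,\lambda_0$ with $g(y_0)<\infty$.
>
> **For** $t=0,\dots,T-1$:
> 1. $y_{t+1}\in\arg\min_y\mathcal L_\rho(x_t,y,\lambda_t)$;
> 2. compute an estimate $v_t$ of $\nabla f(x_t)$;
> 3. $x_{t+1}=x_t-\frac1\eta\big(v_t-A^T\lambda_t+\rho A^T(Ax_t+By_{t+1}-c)\big)$;
> 4. $r_t=Ax_{t+1}+By_{t+1}-c$;
> 5. $\lambda_{t+1}=\lambda_t-\tau\rho r_t$ and $\hat\lambda_{t+1}=\lambda_t-\rho r_t$.
>
> **Output:** $(x_t,y_t,\hat\lambda_t)$, with $t$ uniform on $\{1,\dots,T\}$.

Put $\alpha=\rho/\eta$. For $\tau=1$ we have $\hat\lambda_t=\lambda_t$, and Algorithm 1 is the iteration of Huang, Chen and Lu with proximal matrix $Q=I-\alpha A^TA$. We take all random choices from finite sets and break ties by a fixed rule, so all expectations below are finite.

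Let $\delta_t=x_{t+1}-x_t$ and $\xi_t=v_t-\nabla f(x_t)$, and let each $\nabla f_i$ be $L$-Lipschitz. We say that the estimator has *error factor* $V$ if

$$\|\xi\|_{[T]}\le VL\|\delta\|_{[T]}\quad\text{for all }T. \tag{2}$$

### 2.1 SVRG, SAG and SAGA Estimators

Let $i_t,j_t$ be independent uniform indices. SVRG uses
$$v_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(\tilde x)+\nabla f(\tilde x),$$
where $\tilde x$ is the first iterate of the current epoch of length $m$. SAG ($\theta=1/n$) and SAGA ($\theta=1$) use
$$v_t=\theta\big(\nabla f_{i_t}(x_t)-\nabla f_{i_t}(z^t_{i_t})\big)+\frac1n\sum_i\nabla f_i(z_i^t).$$
Here $z_i^0=x_0$, and iteration $t$ replaces the stored point of index $j_t$ by $x_t$.

**Lemma 1.** *Inequality (2) holds with $V=m$ for SVRG, and with $V=2n$ for SAG and SAGA.*

The proof is in Appendix A.

### 2.2 Lazy Recursive Estimator

When $\kappa$ is large the steps are short, so the estimate need not change at every iteration. We therefore run the SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018) on every $\ell$-th iterate. Set
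$$\ell=\lceil\kappa/\sqrt n\rceil,\qquad b=\lceil\sqrt n/\kappa\rceil,\qquad m=\lceil n/b\rceil .$$
If $\ell\nmid t$, let $v_t=v_{t-1}$. If $m\ell\mid t$, let $v_t=\nabla f(x_t)$. Otherwise draw a batch $I_t$ of $b$ independent uniform indices and let
$$v_t=v_{t-\ell}+\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-\ell})\big).$$

**Lemma 2.** *This estimator satisfies (2) with $V=5\kappa$. It uses at most $n+6\sqrt n\,T/\kappa$ component gradients in $T$ iterations.*

The proof is in Appendix B.

## 3 Convergence Analysis

We use the following assumptions.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** The values $f^*=\inf f$ and $g^*=\inf g$ are finite.

**Assumption 3.** The function $g$ is proper and lower semicontinuous, and the minimum in step 1 is attained.

**Assumption 4.** The matrix $A$ has full row rank.

Attainment in Assumption 3 is automatic when $B$ has full column rank.

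**Definition 3.** *Let*
$$R(x,y,\lambda)=\|\nabla f(x)-A^T\lambda\|^2+\operatorname{dist}\big(B^T\lambda,\partial g(y)\big)^2+L^2\|Ax+By-c\|^2 .$$
*A random triple is $\epsilon$-stationary if $\mathbb ER\le\epsilon$.*

For $L=1$ this is the criterion of Huang, Chen and Lu up to a factor of 3. The weight $L^2$ makes the three terms scale alike.

The analysis has three steps.

- We bound the change of the augmented Lagrangian in one iteration.
- We bound the total increase caused by the dual updates, separately along each singular direction of $A$.
- We construct cycles which show that the resulting condition cannot be weakened.

### 3.1 Convergence below the Threshold

In this subsection Assumptions 1–4 and (2) hold, and $0<\alpha<2$. Define
$$\mathcal L_t=\mathcal L_\rho(x_t,y_t,\lambda_t),\qquad W=\eta I-\tfrac\rho2A^TA\succ0,\qquad X_T^2=\sum_{t<T}\mathbb E\|\delta_t\|_W^2 .$$

**Lemma 4.** *We have $\limsup_T\mathbb E\mathcal L_T\ge f^*+g^*$, and for every $T$,*
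$$\mathbb E\mathcal L_T\le\mathcal L_0-X_T^2+(V+\tfrac12)L\|\delta\|_{[T]}^2+\tau\rho\|r\|_{[T]}^2 .$$

The proof is in Appendix C. To control the last term, let $G=(AA^T)^{-1}A$ and
$$\omega=\max_{\alpha/\kappa\le\mu\le\alpha}\frac{8\tau(1-\mu)^2}{(2-\tau)^2\mu(2-\mu)},\qquad Y=\frac{\|\lambda_0-G\nabla f(x_0)\|}{\sqrt{\rho(2-\tau)}} .$$

**Lemma 5.** *For every $T$,*
$$\sqrt{\tau\rho}\,\|r\|_{[T]}\le\sqrt\omega\,X_T+L\sqrt{\frac{\tau\kappa}\rho}\Big(\frac{2V}{2-\tau}+\frac1{\min(\tau,2-\tau)}\Big)\|\delta\|_{[T]}+Y .$$

The proof is in Appendix D. Note that $\mu(2-\mu)=1-(1-\mu)^2$ and $8\tau+(2-\tau)^2=(2+\tau)^2$. Hence $\omega<1$ exactly when $|1-\mu|<\frac{2-\tau}{2+\tau}$ on $[\alpha/\kappa,\alpha]$, that is, when

$$\frac{2\tau}{2+\tau}<\frac\alpha\kappa\qquad\text{and}\qquad\alpha<\frac4{2+\tau}. \tag{3}$$

**Theorem 6.** *Suppose that Assumptions 1–4, (2) and (3) hold. There is $\eta_0=\eta_0(\tau,\alpha,\kappa,V,L)$ such that, for $\eta\ge\eta_0$, $\rho=\alpha\eta$ and every initial point,*
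$$\sum_{t\ge1}\mathbb ER(x_t,y_t,\hat\lambda_t)<\infty .$$
*Thus the output of Algorithm 1 is $\epsilon$-stationary after $O(1/\epsilon)$ iterations.*

The proof is in Appendix E.

### 3.2 Complexity with a Damped Dual Step

**Theorem 7.** *Suppose that Assumptions 1–4 and (2) hold. Let $Ax_0+By_0=c$, $\lambda_0=0$ and $f(x_0)+g(y_0)-f^*-g^*\le\Delta$. If*
$$\tau=\frac1{4\kappa},\qquad\rho=\eta=30(\kappa+V)L,$$
*then the output of Algorithm 1 satisfies $\mathbb ER\le750(\kappa+V)L\Delta/T$.*

*In particular, with the lazy recursive estimator, the output is $\epsilon$-stationary after $\lceil4500\,\kappa L\Delta/\epsilon\rceil$ iterations and $O(n+\sqrt nL\Delta/\epsilon)$ component gradients.*

The proof is in Appendix F. The method solves no linear system in $A$, not even at initialization.

### 3.3 Nonconvergence beyond the Threshold

Let $d\ge2$, and let $e_1,e_2$ be orthonormal eigenvectors of $AA^T$ with eigenvalues $1/\kappa$ and $1$. Consider the problem

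$$f_i\equiv0,\qquad B=-I,\qquad c=0,\qquad g(y)=\big|\,|\langle e_1,y\rangle|-1\big|+|\langle e_2,y\rangle| . \tag{4}$$

It satisfies Assumptions 1–4 and does not depend on the parameters of the algorithm. Every estimator in Section 2 returns $v_t=0$ on it.

**Theorem 8.** *Run Algorithm 1 with $v_t=0$ on (4), with any $\rho,\eta>0$ and $\tau\in(0,2)$.*

*(a) Suppose that $\alpha/\kappa<\frac{2\tau}{2+\tau}$ or $\alpha\ge\frac4{2+\tau}$. Then some initial point generates an orbit of period two on which $\|r_t\|$ is a positive constant. All subproblems along this orbit have unique solutions.*

*(b) Suppose that $\alpha/\kappa<\frac{2\tau}{2+\tau}$ or $\alpha>\frac4{2+\tau}$, and that $\rho\ge\frac2{2-\tau}$. Then for a nonempty open set of $(x_0,\lambda_0)$,*
$$\inf_\lambda R(x_t,y_t,\lambda)\ge\frac1{1+\kappa}\quad\text{for all }t\ge1 .$$

The proof is in Appendix G. The upper limit $4/(2+\tau)$ is familiar from the convex proximal augmented Lagrangian method (He et al., 2020). The lower limit comes from nonconvexity. Along a direction with a small singular value, the multiplier moves faster than $Ax$ and throws $y$ back and forth across the concave kink of $g$. By part (b), a larger penalty does not reduce the residual.

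**Corollary 9.** *Fix $A$ of full row rank, $L$, $n$, $\tau\in(0,2)$ and an estimator from Section 2. The following are equivalent.*

*(i) There are constants $\rho,\eta>0$ such that the output of Algorithm 1 has $\mathbb ER\to0$ as $T\to\infty$, for every problem with this $A$ that satisfies Assumptions 1–4 and every initial point.*

*(ii) $\tau\kappa<2$.*

*Proof.* If $\tau\kappa<2$, choose $\alpha\in\big(\frac{2\tau\kappa}{2+\tau},\frac4{2+\tau}\big)$ and apply Theorem 6. If $\tau\kappa\ge2$, then $\kappa>1$, so $d\ge2$. Moreover $\alpha<\frac4{2+\tau}$ then implies $\alpha/\kappa<\frac{2\tau}{2+\tau}$. So Theorem 8(a) covers every $\alpha$. ∎

We can now say how far the linearized methods of Huang, Chen and Lu extend. In our notation, with $h=\kappa(\eta-\rho)/\rho>0$, their descent conditions imply
$$h+\tfrac12>10(h+\kappa-1)^2 .$$
This forces $\kappa<1+1/\sqrt{20}<1.23$. Under their requirement $Q\succ0$, that is $\alpha<1$, Theorems 6 and 8 with $\tau=1$ give the exact range $\kappa<3/2$. If $Q$ may be indefinite, the exact range is $\kappa<2$.

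## 4 Lower Bound for All Proximal Methods

We now allow any randomized algorithm. It knows $f_1,\dots,f_n$ and $A$ completely, and $B=-I$, $c=0$. It learns about $g$ through a *proximal oracle*. Given any $z$ and any $\gamma>0$, this oracle returns a global minimizer $y$ of
$$g(y)+\frac1{2\gamma}\|y-z\|^2,$$
together with $g(y)$. Step 1 of Algorithm 1 is one such call. The algorithm may output any triple $(x,y,\lambda)$.

### 4.1 The Hard Instance

Let $N\ge\max(2,\kappa^2)$, and let $\nu_1,\dots,\nu_N\in\mathbb R^D$ be orthonormal. Put
$$\theta_j=2(\nu_1+\dots+\nu_{j-1})+\nu_j,$$
so that $\|\theta_j\|^2=4j-3$ and $\theta_{j+1}-\theta_j=\nu_j+\nu_{j+1}$. For $y=(u,s)\in\mathbb R^D\times\mathbb R$, let $g$ be the minimum of the convex quadratics

$$\begin{aligned}
g_j(u,s)&=\|u-\theta_j\|^2-3j+66s^2,\qquad 1\le j\le N,\\
g_0(u,s)&=\tfrac12\|u\|^2+20N+66s^2,\\
g_\pm(u,s)&=\tfrac12\|u\|^2-13N+66(s\mp\sqrt N)^2 .
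\end{aligned}$$

For $x=(x',x'')\in\mathbb R^D\times\mathbb R$, let
$$A=\operatorname{diag}(I_D,\kappa^{-1/2}),\qquad f_i(x)=\tfrac{L_0}2(x'')^2,\qquad L_0=528/\kappa .$$

The pieces $g_1,\dots,g_N$ form a descending chain, and a short proximal step advances at most one link along it. The piece $g_0$ hides the chain from distant queries. The pieces $g_\pm$ capture every long proximal step. They create no stationary point, because the loss has curvature $\kappa L_0$ in the variable $s$.

**Lemma 10.** *If $R(x,y,\lambda)<1/4$ for this instance, with $L=L_0$, then $\|u-\theta_N\|<1/2$.*

The proof is in Appendix H. It remains valid when $\partial g$ is the larger Clarke subdifferential.

**Lemma 11.** *Let $z=(a,h)$, $\gamma>0$ and $1\le k\le N$. Suppose that $\|a\|>16\sqrt N$, or that $|\langle a,\nu_i\rangle|<1/8$ for all $i\ge k$. Then no piece $g_j$ with $j>k$ attains the minimum in the proximal problem.*

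The proof is in Appendix I.

### 4.2 Complexity Results

**Theorem 12.** *Let $\kappa\ge1$, $L,\Delta>0$ and $0<\epsilon\le L\Delta/(220000\,\kappa)$, and put*
$$N=\Big\lfloor\frac{\kappa L\Delta}{110000\,\epsilon}\Big\rfloor .$$
*Consider any randomized algorithm that makes fewer than $N$ proximal calls. There is a problem (1) in dimension $O(N^3)$ that satisfies Assumptions 1–4, has condition number $\kappa$ and has $f(0)+g(0)-f^*-g^*\le\Delta$, on which the output satisfies*
$$\mathbb P(R\ge4\epsilon)\ge\tfrac12 .$$
*In particular, the output is not $\epsilon$-stationary.*

The proof is in Appendix J. It applies the random rotation argument of Woodworth and Srebro (2016) and Carmon et al. (2020) to the instance above.

For component gradients we use Theorem 3.1 of Peng et al. (2026). It provides universal constants $n_0,c_0,p_0>0$ with the following property. Let $n\ge n_0$ and $\epsilon'\le c_0L\Delta$, and fix a failure probability below $p_0$. Then finding $x$ with $\|\nabla f(x)\|^2\le\epsilon'$ takes $\Omega(n+\sqrt nL\Delta/\epsilon')$ component queries, in the worst case over all dimensions and all sums of $L$-smooth functions with gap at most $\Delta$.

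**Corollary 13.** *There is a universal $c_1>0$ such that the following holds for $n\ge n_0$ and $\epsilon\le c_1L\Delta/\kappa$. Consider the problems, in all dimensions, that satisfy Assumptions 1–4 with $B=-I$, $c=0$, condition number $\kappa$ and $f(0)+g(0)-f^*-g^*\le\Delta$. Finding an $\epsilon$-stationary point requires*
$$\Theta\Big(\frac{\kappa L\Delta}\epsilon\Big)\ \text{proximal calls}\qquad\text{and}\qquad\Theta\Big(n+\frac{\sqrt nL\Delta}\epsilon\Big)\ \text{component gradients}.$$
*The lazy recursive method of Theorem 7 attains both bounds simultaneously.*

*Proof.* Theorems 7 and 12 give everything except the gradient lower bound. For $g=0$ we have $\|\nabla f(x)\|^2\le2R(x,y,\lambda)$. By Markov's inequality, an $\epsilon$-stationary output has $\|\nabla f(x)\|^2\le4\epsilon/p_0$ with probability at least $1-p_0/2$. The cited theorem now applies. ∎

## 5 Conclusions

With a nonconvex regularizer, full row rank is not enough for the linearized ADMM. Under constant parameters, the exact requirement is $\tau\kappa<2$. A dual stepsize of order $1/\kappa$ handles every full-row-rank matrix at the cost of a factor $\kappa$ in the number of iterations. At high accuracy, no method based on the proximal oracle avoids this factor.

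Our lower bound uses a nonseparable regularizer in high dimension. We leave open the optimal dependence on $\kappa$ for separable nonconvex regularizers, and the threshold for time-varying parameters.

## Appendix A. Proof of Lemma 1

For SVRG, bounding a variance by a second moment gives
$$\mathbb E\|\xi_t\|^2\le L^2\mathbb E\|x_t-\tilde x\|^2\le mL^2\sum_s\mathbb E\|\delta_s\|^2,$$
where $s<t$ runs over the current epoch. Each $s$ occurs for at most $m$ values of $t$, so $V=m$.

For SAG and SAGA, the case $n=1$ has $\xi_t=0$, so let $n\ge2$. Put $a_i=\nabla f_i(x_t)-\nabla f_i(z_i^t)$, with mean $\bar a$. Then $\xi_t=\theta a_{i_t}-\bar a$ has conditional second moment
$$\frac{\theta^2}n\sum_i\|a_i\|^2+(1-2\theta)\|\bar a\|^2\le\frac1n\sum_i\|a_i\|^2 .$$
So $\mathbb E\|\xi_t\|^2\le L^2S_t^2$, where $S_t^2=\frac1n\sum_i\mathbb E\|x_t-z_i^t\|^2$.

Write $x_{t+1}-z_i^{t+1}=\delta_t+(x_t-z_i^{t+1})$. Minkowski's inequality gives
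$$S_{t+1}\le(\mathbb E\|\delta_t\|^2)^{1/2}+\sqrt{1-1/n}\;S_t,\qquad S_0=0 .$$
By Young's convolution inequality, (2) holds with the factor $(1-\sqrt{1-1/n})^{-1}\le2n$. ∎

## Appendix B. Proof of Lemma 2

Let $t'=\ell\lfloor t/\ell\rfloor$. Then $\xi_t=\xi_{t'}+\big(\nabla f(x_{t'})-\nabla f(x_t)\big)$.

The error is zero at the start of each epoch of $m\ell$ iterations. A recursive update at time $k$ adds a conditionally centered term with second moment at most
$$\frac{L^2}b\|x_k-x_{k-\ell}\|^2\le\frac{L^2\ell}b\sum_{s=k-\ell}^{k-1}\|\delta_s\|^2 .$$
Hence $\mathbb E\|\xi_{t'}\|^2\le\frac{L^2\ell}b\sum_s\mathbb E\|\delta_s\|^2$, with $s<t$ in the current epoch. Each $s$ occurs for at most $m\ell$ values of $t$.

Similarly, $\|\nabla f(x_{t'})-\nabla f(x_t)\|^2\le L^2\ell\sum_{s=t'}^{t-1}\|\delta_s\|^2$, and here each $s$ occurs at most $\ell$ times. Since $m\le2n/b$, inequality (2) holds with the factor
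$$\ell\big(1+\sqrt{m/b}\big)\le\ell\big(1+\sqrt{2n}/b\big).$$
If $\kappa\le\sqrt n$, then $\ell=1$ and this is at most $1+\sqrt2\kappa$. Otherwise $b=1$ and $\ell\le2\kappa/\sqrt n$, so it is at most $2(1+\sqrt2)\kappa$. Both values are below $5\kappa$.

After $t=0$ there are $J\le T/\ell$ updates, of which at most $J/m$ are full gradients. The total cost is at most $n+nJ/m+2bJ\le n+3bT/\ell$. In both cases $b/\ell\le2\sqrt n/\kappa$. ∎

## Appendix C. Proof of Lemma 4

Step 1 does not increase $\mathcal L_\rho$. By step 3, the gradient of $\mathcal L_\rho(\cdot,y_{t+1},\lambda_t)$ at $x_t$ is $-\eta\delta_t-\xi_t$. So step 3 changes $\mathcal L_\rho$ by at most
$$-\eta\|\delta_t\|^2-\langle\xi_t,\delta_t\rangle+\tfrac L2\|\delta_t\|^2+\tfrac\rho2\|A\delta_t\|^2 .$$
Step 5 adds $\tau\rho\|r_t\|^2$. The inner product need not have mean zero, because $\delta_t$ depends on the sample. By Cauchy–Schwarz and (2), its expected sum over $t<T$ is at most $VL\|\delta\|_{[T]}^2$ in absolute value. Summing proves the inequality.

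For the limit we follow the telescoping argument in Lemma 7 of Huang, Chen and Lu. Since $r_t=(\lambda_t-\lambda_{t+1})/(\tau\rho)$,
$$\mathcal L_{t+1}\ge f^*+g^*-\langle\lambda_{t+1},r_t\rangle\ge f^*+g^*+\frac{\|\lambda_{t+1}\|^2-\|\lambda_t\|^2}{2\tau\rho}.$$
Thus $\frac1T\sum_{t=1}^T\mathbb E\mathcal L_t\ge f^*+g^*-\frac{\|\lambda_0\|^2}{2\tau\rho T}$. Let $T\to\infty$. ∎

## Appendix D. Proof of Lemma 5

Let $P=\eta I-\rho A^TA$. Step 3 reads

$$\nabla f(x_t)+\xi_t-A^T\lambda_t+\rho A^Tr_t+P\delta_t=0. \tag{5}$$

We have $GA^T=I$ and $\|G\|=\sqrt\kappa$. Define
$$a_t=\lambda_t-G\nabla f(x_t),\qquad\beta_t=G(\xi_t+P\delta_t),\qquad h_t=G\big(\nabla f(x_{t+1})-\nabla f(x_t)\big).$$
Applying $G$ to (5), and then using step 5, gives
$$\rho r_t=a_t-\beta_t,\qquad a_{t+1}=a_t-\tau(a_t-\beta_t)-h_t .$$
So the sequence $p_t=a_t-\beta_t$ is a linear function of the three inputs $\beta$, $h$ and $a_0$. We bound the response to each input with the other two set to zero.

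- *Input $\beta$.* Here $\|a_{t+1}\|^2-\|a_t\|^2=-\tau(2-\tau)\|p_t\|^2-2\tau\langle\beta_t,p_t\rangle$. The sum of the left side over $t<T$ is nonnegative. Hence $\|p\|_{[T]}\le\frac2{2-\tau}\|\beta\|_{[T]}$.
- *Input $h$.* The response is a convolution with $((1-\tau)^k)_{k\ge0}$, whose $\ell_1$ norm is $1/\min(\tau,2-\tau)$.
- *Input $a_0$.* The response is $(1-\tau)^ta_0$, whose $\ell_2$ norm is $\|a_0\|/\sqrt{\tau(2-\tau)}$.

Adding the three bounds, and using (2) and Assumption 1, we get

$$\rho\|r\|_{[T]}\le\frac{2\|GP\delta\|_{[T]}}{2-\tau}+\sqrt\kappa L\Big(\frac{2V}{2-\tau}+\frac1{\min(\tau,2-\tau)}\Big)\|\delta\|_{[T]}+\frac{\|a_0\|}{\sqrt{\tau(2-\tau)}}. \tag{6}$$

The matrices $(GP)^TGP$ and $W$ are diagonal in a basis of right singular vectors of $A$, and $GP$ vanishes on $\ker A$. For a singular value $\sigma>0$, put $\mu=\alpha\sigma^2\in[\alpha/\kappa,\alpha]$. The corresponding eigenvalues are $\rho\eta(1-\mu)^2/\mu$ and $\eta(2-\mu)/2$. Therefore
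$$\frac{4\tau}{\rho(2-\tau)^2}\|GP\delta_t\|^2\le\omega\|\delta_t\|_W^2 .$$
Multiplying (6) by $\sqrt{\tau/\rho}$ proves the lemma. ∎

## Appendix E. Proof of Theorem 6

Let $w=\eta(1-\alpha/2)$, so that $\|\delta\|_{[T]}^2\le X_T^2/w$. Put
$$\varepsilon_1=L\sqrt{\frac{\tau\kappa}{\rho w}}\Big(\frac{2V}{2-\tau}+\frac1{\min(\tau,2-\tau)}\Big),\qquad\varepsilon_2=\frac{(V+\frac12)L}w,\qquad\vartheta=\sqrt\omega+\varepsilon_1 .$$
Lemmas 4 and 5 give
$$\mathbb E\mathcal L_T\le\mathcal L_0-(1-\varepsilon_2)X_T^2+(\vartheta X_T+Y)^2 .$$
For fixed $\alpha$, both $\varepsilon_1$ and $\varepsilon_2$ are proportional to $1/\eta$. Since $\omega<1$, we can choose $\eta_0$ so that $\vartheta^2<1-\varepsilon_2$ for $\eta\ge\eta_0$.

The nondecreasing sequence $X_T$ then has a finite limit $X$. Otherwise $\mathbb E\mathcal L_T\to-\infty$, contrary to Lemma 4. Passing to the limit and using Lemma 4 again,

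$$(1-\varepsilon_2)X^2\le\mathcal L_0-f^*-g^*+(\vartheta X+Y)^2. \tag{7}$$

We next bound the three terms of $R$. By (5),
$$\nabla f(x_{t+1})-A^T\hat\lambda_{t+1}=\nabla f(x_{t+1})-\nabla f(x_t)-\xi_t-P\delta_t,$$
and $\|P\|\le\eta$. The optimality condition of step 1 is $B^T(\hat\lambda_{t+1}+\rho A\delta_t)\in\partial g(y_{t+1})$, so the second term of $R$ is at most $\rho^2\|\delta_t\|^2$. Lemma 5 bounds the third term. Altogether,

$$\sum_{t\ge1}\mathbb ER(x_t,y_t,\hat\lambda_t)\le\Big[\big((1+V)L+\eta\big)^2+\rho^2\Big]\frac{X^2}w+\frac{L^2}{\tau\rho}(\vartheta X+Y)^2. \tag{8}$$

The right side is finite. ∎

## Appendix F. Proof of Theorem 7

We use the notation of Appendix E, with $\alpha=1$ and $w=\eta/2$. For $\mu\in[4\tau,1]$ we have $1-\mu\le1-\mu/2$ and $1-\mu\le(1-\tau/2)^2$. Multiplying these gives $8(1-\mu)^2\le(2-\mu)(2-\tau)^2$. Hence $\omega\le\tau\kappa=1/4$.

Next,
$$\varepsilon_1\le\frac{4(\kappa+V)L}{\sqrt2\,\eta}\le0.1,\qquad\varepsilon_2\le\frac1{15},$$
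so $\vartheta\le0.6$ and $\vartheta^2<1-\varepsilon_2$.

Smoothness gives $\|\nabla f(x_0)\|^2\le2L(f(x_0)-f^*)\le2L\Delta$. Therefore $Y^2\le2\kappa L\Delta/(\frac74\rho)\le\Delta/26$, and
$$(\vartheta X+Y)^2\le0.72X^2+\Delta/13 .$$
Feasibility gives $\mathcal L_0-f^*-g^*\le\Delta$. Now (7) yields $X^2\le6\Delta$, and so $(\vartheta X+Y)^2\le5\Delta$.

Since $(1+V)L\le\eta/30$ and $\kappa L^2\le\eta^2/900$, the right side of (8) is at most
$$12\big[(31/30)^2+1\big]\eta\Delta+\frac{20\kappa L^2\Delta}\eta\le25\eta\Delta=750(\kappa+V)L\Delta .$$
Divide by $T$. The last assertion follows from Lemma 2. ∎

## Appendix G. Proof of Theorem 8

The iteration decouples in an orthonormal eigenbasis of $AA^T$ that contains $e_1$ and $e_2$. Fix a basis vector $e$ with eigenvalue $\sigma^2$, and put
$$\mu=\alpha\sigma^2,\qquad u_t=\langle e,Ax_t\rangle,\qquad w_t=\langle e,\lambda_t\rangle/\rho,\qquad z_t=u_t-w_t .$$
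Let $\phi$ be the term of $g$ in this coordinate. Then $\langle e,y_{t+1}\rangle$ minimizes $\phi(y)+\frac\rho2(y-z_t)^2$. With $p_t=z_t-\langle e,y_{t+1}\rangle$, steps 3–5 become

$$u_{t+1}=u_t-\mu p_t,\qquad w_{t+1}=(1-\tau)w_t-\tau(1-\mu)p_t. \tag{9}$$

For $p_t=(-1)^tp$, a solution of (9) is
$$u_t=\frac\mu2p_t,\qquad w_t=\frac{\tau(1-\mu)}{2-\tau}p_t .$$
It has
$$z_t=\chi p_t,\quad\text{where }\chi=\frac{(2+\tau)\mu-2\tau}{2(2-\tau)},\qquad\text{and}\qquad\langle e,r_t\rangle=\frac{2(1-\mu)}{2-\tau}p_t .$$
Since $\phi$ is even, this is an orbit of the algorithm provided that the proximal point of $\chi p$ is $(\chi-1)p$.

**(a)** There are two cases.

*Case $\alpha\ge\frac4{2+\tau}$.* Take $e=e_2$ and $p=1/\rho$. Then $\mu>1$ and $\chi\ge1$. Soft thresholding maps $\chi/\rho$ to $(\chi-1)/\rho$, as required.

*Case $\alpha/\kappa<\frac{2\tau}{2+\tau}$.* Take $e=e_1$, so that $\mu<1$ and $\chi<0$. Let $p=-\min\{1/\rho,\,1/(1-\chi)\}$. Then $z=\chi p\in(0,1)$. Any $y<0$ is strictly worse than $-y$, and the subproblem is strictly convex on $y\ge0$. Its unique solution is
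$$\min\{z+1/\rho,\,1\}=z+|p|=(\chi-1)p .$$

In either case, start the other coordinates at fixed points: $(u,w)=(1,0)$ along $e_1$, and $(0,0)$ otherwise. Full row rank provides a matching $x_0$, and the component of $x_t$ in $\ker A$ is constant. The orbit has period two. Since $\mu\ne1$, $\|r_t\|$ is a positive constant.

**(b)** If $\alpha>\frac4{2+\tau}$, use the first orbit, which now has $\chi>1$. Otherwise use the second. It has $1-\chi<\frac2{2-\tau}\le\rho$, so $p=-1/\rho$ and $0<(\chi-1)p<1$.

In both cases the proximal points lie in the interior of linear pieces of $\phi$. Moreover, $p_t$ is a locally constant function of $z_t$ near $\pm\chi p$.

Perturb $(u_0,w_0)$ by $(\bar u,\bar w)$. As long as the values $p_t$ are unchanged, (9) changes $z_t$ by $\bar u-(1-\tau)^t\bar w$. This is at most $|\bar u|+|\bar w|$ in absolute value. By induction, a sufficiently small perturbation leaves every $p_t$ unchanged and keeps the proximal points inside the same linear pieces.

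Thus $|\langle e,\zeta\rangle|=1$ for all $\zeta\in\partial g(y_t)$ and all $t\ge1$. For any $\lambda$, with $l=|\langle e,\lambda\rangle|$,
$$R(x_t,y_t,\lambda)\ge\sigma^2l^2+(1-l)^2\ge\frac{\sigma^2}{1+\sigma^2}\ge\frac1{1+\kappa}.\qquad∎$$

## Appendix H. Proof of Lemma 10

Call a piece *active* if it equals $g$ at $y$. Every limiting or Clarke subgradient of $g$ is a convex combination of the gradients of active pieces.

Suppose that $R<1/4$, and write $\lambda=(\lambda',\lambda'')$. Choose a subgradient $\zeta=(\zeta',\zeta'')$ that attains the distance in $R$. Then $\|\lambda'\|^2+\|\lambda'+\zeta'\|^2<1/4$, so

$$\|\zeta'\|<1/\sqrt2. \tag{10}$$

Each of $L_0|x''/\sqrt\kappa-s|$, $|L_0x''-\lambda''/\sqrt\kappa|$ and $|\lambda''+\zeta''|$ is below $1/2$. Multiply them by $\kappa$, $\sqrt\kappa$ and $1$ respectively. The triangle inequality gives

$$|528s+\zeta''|<3\kappa/2. \tag{11}$$

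*The pieces $g_\pm$ are inactive.* If $g_+$ is active, then $g_+\le g_0$, which means $s\ge\sqrt N/4$. Every piece has $s$-derivative at least $132(s-\sqrt N)$. So
$$528s+\zeta''\ge660s-132\sqrt N\ge33\sqrt N\ge33\kappa,$$
contrary to (11). The case of $g_-$ is symmetric.

*The piece $g_0$ is inactive.* Otherwise $g_0\le g_1$, so $\frac12\|u\|^2+20N\le(\|u\|+1)^2-3$. This forces $\|u\|\ge4\sqrt N$. Since $\|\theta_j\|\le2\sqrt N$, the vectors $u$ and $2(u-\theta_j)$ all have component at least $4\sqrt N$ along $u/\|u\|$. This contradicts (10).

*No piece $g_j$ with $1\le j<N$ is active.* Otherwise let $j$ be the smallest active index, and put $e=\nu_j+\nu_{j+1}$. Then
$$0\le g_{j+1}(y)-g_j(y)=1-2\langle u,e\rangle .$$
Also $\langle\theta_i,e\rangle\ge1$ for all $i\ge j$. Hence $\langle2(u-\theta_i),e\rangle\le-1$ for every active $i$. Since $\|e\|=\sqrt2$, this contradicts (10).

So only $g_N$ is active, and $\zeta'=2(u-\theta_N)$. The claim follows from (10). ∎

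## Appendix I. Proof of Lemma 11

Let $E_j=\min_y\{g_j(y)+\frac1{2\gamma}\|y-z\|^2\}$. Then
$$\begin{aligned}
E_j&=\frac{\|a-\theta_j\|^2}{1+2\gamma}-3j+\frac{66h^2}{1+132\gamma},\qquad1\le j\le N,\\
E_0&=\frac{\|a\|^2}{2+2\gamma}+20N+\frac{66h^2}{1+132\gamma},\\
E_\pm&=\frac{\|a\|^2}{2+2\gamma}-13N+\frac{66(h\mp\sqrt N)^2}{1+132\gamma}.
\end{aligned}$$
We show that no $E_j$ with $j>k$ is minimal.

*Case $\gamma>1/12$.* Since $\frac12\|u\|^2\le\|u-\theta_j\|^2+\|\theta_j\|^2$, we have $g_0\le g_j+27N$ everywhere. So $E_0\le E_j+27N$. Using $(|h|-\sqrt N)^2-h^2\le N$, we get for every $j\ge1$
$$\min(E_+,E_-)\le E_0-33N+\tfrac{66}{12}N<E_0-27N\le E_j .$$

*Case $\gamma\le1/12$ and $\|a\|>16\sqrt N$.* Here $\|a-\theta_j\|\ge\frac78\|a\|$. So for every $j\ge1$,
$$E_j-E_0\ge\Big(\frac67\cdot\frac{49}{64}-\frac12\Big)\|a\|^2-23N=\frac5{32}\|a\|^2-23N>0 .$$

*Case $\gamma\le1/12$ and $|\langle a,\nu_i\rangle|<1/8$ for all $i\ge k$.* For $k\le j<N$,
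$$(1+2\gamma)(E_{j+1}-E_j)=1-6\gamma-2\langle a,\nu_j+\nu_{j+1}\rangle>0 .$$
Hence $E_j>E_k$ for all $j>k$. ∎

## Appendix J. Proof of Theorem 12

The bound on $\epsilon$ gives $N\ge\lfloor2\kappa^2\rfloor\ge\max(2,\kappa^2)$.

*The unscaled instance.* Take $D=N+2^{15}N^3$ and a uniformly random orthonormal frame $(\nu_i)$. The oracle returns the proximal point of the first minimizing piece in the order $+,-,0,1,\dots,N$. We may assume that the algorithm makes exactly $N-1$ calls.

Fix its random seed. Consider a modified run in which call $k$ is answered with the pieces $g_j$, $j>k$, removed. Let $a_k$ be the first block of query $k$ in this run, and let $a_N$ be the block $u$ of its output $y$. Then $a_k$ depends only on $\nu_1,\dots,\nu_{k-1}$.

Given these vectors, each $\nu_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $D-N$. Markov's inequality for $\langle a_k,\nu_i\rangle^2$ gives
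$$\mathbb P\big(\|a_k\|\le16\sqrt N,\ |\langle a_k,\nu_i\rangle|\ge\tfrac18\big)\le\frac{64\cdot256N}{D-N}=\frac1{2N^2}.$$
So with probability at least $1/2$, none of these events occurs for $1\le k\le i\le N$.

In that case, Lemma 11 and induction on $k$ show that the true run equals the modified run. Its output has $\|u\|>16\sqrt N$ or $|\langle u,\nu_N\rangle|<1/8$. Either alternative implies $\|u-\theta_N\|\ge1/2$, so $R\ge1/4$ by Lemma 10. Averaging over the seed and the frame, we find one fixed frame for which $\mathbb P(R\ge1/4)\ge1/2$.

The gap of this instance is at most $13N$, because $f(0)=f^*=0$, $g(0)\le g_1(0)<0$ and $g^*\ge-13N$.

*Rescaling.* Replace $f_i$ and $g$ by $M f_i(\cdot/S)$ and $Mg(\cdot/S)$, where
$$M=\frac{16\epsilon L_0}L,\qquad S=\frac{4\sqrt\epsilon\,L_0}L .$$
The smoothness constant becomes $ML_0/S^2=L$. Under the map $(x,y,\lambda)\mapsto(Sx,Sy,M\lambda/S)$, each term of $R$ is multiplied by $M^2/S^2=16\epsilon$. A proximal call for the new regularizer is equivalent to one call for the old one. The new gap is at most
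$$13NM=\frac{109824\,N\epsilon}{\kappa L}\le\Delta .$$
Hence $\mathbb P(R\ge4\epsilon)\ge1/2$ on an admissible instance, and $\mathbb ER\ge2\epsilon$. ∎
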